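# Why the Frobenius Norm? Symmetric Normalizations in High-Resolution Blind Deconvolution

Claude

*Autonomous unpublished manuscript*

**Abstract.** The outcome of total variation blind deconvolution depends on the norm that fixes the scale of the blur kernel. Existing analysis supports every $L^p$ norm with $p\ge2$, but experiments single out $p=2$. We ask which normalizations pass a minimal test: each blur should be recovered by global minimization from at least one image, which may be chosen to suit the blur. We answer this for all continuous normalizations that depend only on the histogram of the kernel, in a noiseless continuum model where the blur size and the regularization weight tend to zero. Those that pass are exactly the functions $\Phi(|k|_2)$ with $\Phi$ strictly increasing and $\Phi(r)/r$ nonincreasing. For each $1<p<\infty$ other than $2$, and for large enough sets of candidate kernels, an open dense set of continuous blurs is recovered from no image. For some smooth blurs the estimate is then almost uncorrelated with the truth, whatever the image.

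## 1 Introduction

Blind deconvolution seeks a blur $k$ and a sharp image $x$ given $k*x$. The data leave a scale factor free, and Jin, Roth, and Favaro [1] observed that the way it is fixed changes the solution. Giving the blur unit $L^p$ norm amounts to multiplying the total variation (TV) prior by $|k|_p$. Under a Gaussian gradient model, they show that the true pair is then preferred to the no-blur pair for all $p\ge2$.

That comparison only improves as $p$ grows. Their reconstructions, however, are best at $p=2$, and they measure a bias on both sides of this value. We therefore compare the true pair with all competitors and ask: *which normalizations allow every blur to be recovered, if we may choose the image?* A normalization that fails this test has a bias that no choice of scene removes.

**Contributions:** We work without noise, in the limit where the blur is small relative to the scene and the regularization weight vanishes. In this setting we **(1)** derive a condition for recovery that does not involve the image; **(2)** classify the continuous, histogram-based normalizations that pass the test, and find that all are functions of the Frobenius norm; **(3)** show that for $1<p<\infty$, $p\neq2$, and large enough candidate sets, failure on every image is generic and can be almost total.

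## 2 Prior Work

The classic TV formulation [2] prefers the no-blur solution [3, 4]. Several remedies involve the $L^2$ norm of the kernel. Wipf and Zhang [5] obtain it from variational Bayesian inference, and Krishnan et al. [6] identify it as a common ingredient of successful methods. Zhang et al. [8] describe the local minima of a simplified sparse deconvolution objective on the Frobenius sphere. Conditions that exclude the no-blur solution appear in [1, 7] and, for semi-blind problems, in [9]. These works study particular objectives. We know of no earlier classification of normalizations, or of a proof that $p>2$ fails for all images.

Our argument borrows several ideas. Cho et al. [10] use the fact that blurred edges reveal Radon projections of the kernel. Signed functions with nonnegative projections are familiar as Wigner distributions [11]. The filters we use resemble wave propagators, whose special behavior on $L^2$ goes back to Littman [12]. We pass from periodic to compactly supported functions in the manner of de Leeuw [13], and our energy-preserving moves recall Kac's collision model [14].

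## 3 Blind Deconvolution

An *image* is a nonzero $x\in BV(\mathbb R^2)$, and $\mathrm{TV}(x)=|Dx|(\mathbb R^2)$; see [15] for standard facts on $BV$. A *kernel* is a bounded, compactly supported probability density. Let $\mathcal K_L$ be the set of kernels that are supported in the disc $B_L$ and bounded by $L$. We write $f_\varepsilon=\varepsilon^{-2}f(\cdot/\varepsilon)$ and $\hat f(\xi)=\int f(z)e^{-i\xi\cdot z}dz$.

A *symmetric normalization* is a positive function $N$ on kernels that is $L^1$-continuous on each $\mathcal K_L$ and depends only on the histogram, i.e., on the areas of the level sets. Every $L^p$ norm with $p<\infty$ is an example. We say that $h_n\in\mathcal K_L$ *converges in histogram* to a kernel $h$ if $\int F(h_n)\to\int F(h)$ for all continuous $F$ with $F(0)=0$. The radially decreasing rearrangements then converge in $L^1$, so $N(h_n)\to N(h)$.

For a true pair $(k,x)$, consider

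$$\min_{h\in\mathcal K_L,\ u\in BV}\ E(h,u)=\varepsilon^{-1}|k_\varepsilon*x-h_\varepsilon*u|_2^2+\lambda N(h)\,\mathrm{TV}(u).\tag{1}$$

For $N=|\cdot|_p$, this is $\varepsilon$ times the continuum version of the objective of [1], with blur $k$ and magnified image $x(\varepsilon\,\cdot)$.

Let $\varepsilon_n,\lambda_n\to0$ at any rates, and let $E_n$ be the corresponding energies. A *minimizing sequence* satisfies $E_n(h_n,u_n)\le\inf E_n+o(\lambda_n)$. We say that $N$ **recovers $k$ from $x$** if

$$\inf_b|h_n(\cdot-b)-k|_2\to0$$

for every $L$ with $k\in\mathcal K_L$ and every minimizing sequence of Problem (1).

### 3.1 An image-independent condition

A *filter* is a real measure $g=c\delta+\varphi$ with $\varphi\in L^1$, and $\delta_\varepsilon=\delta$. For a unit vector $\theta$, the projection $R_\theta g$ is the image of $g$ under $z\mapsto\theta\cdot z$. Its Fourier transform is $\rho\mapsto\hat g(\rho\theta)$. Define

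$$\|g\|_R=|c|+\sup_\theta|R_\theta\varphi|_1 .$$

This norm is invariant under $g\mapsto g_\varepsilon$ and is at most $|c|+|\varphi|_1$.

**Lemma 1.** *For every filter $g$ and image $x$, $\limsup_{\varepsilon\to0}\mathrm{TV}(g_\varepsilon*x)\le\|g\|_R\mathrm{TV}(x)$.*

*Proof.* By the triangle inequality and $L^1$ approximation, we may take $g\in C_c^\infty$. Fix $\theta$, put $\tau=\theta^\perp$, and let $\beta\in C_c^\infty(\mathbb R)$ be a probability density. The function $g^\theta(z)=R_\theta g(\theta\cdot z)\beta(\tau\cdot z)$ has $|g^\theta|_1\le\|g\|_R$. The difference $g-g^\theta$ integrates to zero on each line parallel to $\tau$. It therefore equals $\partial_\tau\psi$ for some $\psi\in C_c^\infty$, with $|\nabla\psi|_1\le C$ uniformly in $\theta$.

Since derivatives commute, $(\partial_\tau\psi)_\varepsilon*Dx=(\nabla\psi)_\varepsilon*(\tau\cdot Dx)$. Hence

$$|g_\varepsilon*Dx|\le|g^\theta|_\varepsilon*|Dx|+|\nabla\psi|_\varepsilon*|\tau\cdot Dx| .$$

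The measures on the left are tight. Write $Dx=\nu|Dx|$ with $|\nu|=1$. Any weak limit $\mu$ then satisfies $\mu\le(\|g\|_R+C|\tau\cdot\nu|)\,|Dx|$. Taking the infimum over a countable dense set of $\tau$ gives $\mu\le\|g\|_R|Dx|$. ∎

**Lemma 2.** *Let $k=g*h$ for a filter $g$ and kernels $h,k\in\mathcal K_L$. For every image and every minimizing sequence,*

$$\liminf\mathrm{TV}(u_n)\ge\mathrm{TV}(x),\qquad\limsup N(h_n)\le\|g\|_RN(h).$$

*In particular, if $N$ recovers $k$ from some image, then*

$$N(k)\le\|g\|_RN(h).\tag{2}$$

*Proof.* The pair $(h,g_{\varepsilon_n}*x)$ fits the data exactly. Lemma 1 thus gives

$$E_n(h_n,u_n)\le\lambda_n\big(\|g\|_RN(h)\mathrm{TV}(x)+o(1)\big).$$

It follows that $(h_n)_{\varepsilon_n}*u_n\to x$ in $L^2$. Convolution with a kernel does not increase TV, so lower semicontinuity gives the first bound. The energy estimate then gives the second. If shifts of $h_n$ converge to $k$, they eventually lie in $\mathcal K_{3L}$, and so $N(h_n)\to N(k)$. ∎

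*Remark 1.* In one dimension the analogue of Eq. (2) is Young's inequality, which every $L^p$ norm satisfies. In the plane, negative values of $g$ can cancel in all projections, which makes the condition much stronger.

### 3.2 Sliding filters

Let $\mathcal S$ be the set of real functions $s$ that are smooth on $\mathbb R^2\setminus\{0\}$ and satisfy $s(\rho\xi)=\rho s(\xi)$ for all real $\rho$. For $s\in\mathcal S$ and $\sigma>0$, define the *sliding filter* $g^{s,\sigma}$ by

$$\widehat{g^{s,\sigma}}(\xi)=\exp\big(-is(\xi)-\sigma^2|\xi|^2/2\big).$$

This symbol is Lipschitz, decays rapidly, and has second derivatives of size $O(1/|\xi|)$ near $0$. It lies in $W^{2,3/2}$, so $(1+|z|^2)g^{s,\sigma}\in L^3$ by Hausdorff–Young, and $g^{s,\sigma}\in L^1$ by Hölder. The filter is real, and its projection in direction $\theta$ is the Gaussian density with mean $s(\theta)$ and variance $\sigma^2$. Therefore

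$$\|g^{s,\sigma}\|_R=1 .$$

A sliding filter moves each edge by an amount that depends on its orientation. This lets us modify nonparallel frequencies independently.

**Lemma 3.** *Let $\xi_1,\dots,\xi_r$ be nonzero and pairwise nonparallel. Let $M\ge1$, $\eta>0$, and $\mu_j\in\mathbb C$ with $|\mu_j|\le M$. There is a real $g\in C_c^\infty$ with $\hat g(0)=1$, $\hat g(\xi_j)=\mu_j$, and $\|g\|_R\le M+\eta$.*

*Proof.* The values $s(\xi_j)$ can be prescribed freely, and each point of the unit disc is the mean of two unimodular numbers. Hence there are averages $g^\pm$ of two sliding filters with $\widehat{g^\pm}(\xi_j)\to\pm\mu_j/M$ as $\sigma\to0$. The filter $\frac{M+1}2g^+-\frac{M-1}2g^-$ has mass $1$ and norm at most $M$, and its symbol nearly takes the required values.

Approximate it in $L^1$ by a real $C_c^\infty$ function. The map $g\mapsto(\hat g(0),\hat g(\xi_1),\dots,\hat g(\xi_r))$ sends such functions onto $\mathbb R\times\mathbb C^r$. A fixed right inverse removes the remaining error at arbitrarily small $L^1$ cost. ∎

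For a nonnegative list $v$ with sum $1/a$, let $[v]_a$ be a kernel that takes each listed value on its own set of area $a$. We write $\hat v$ for the discrete Fourier transform and $(v,w)$ for concatenation.

**Lemma 4.** *Let $v,v'\in[0,\infty)^m$ have equal sums and satisfy $|\hat v'|\le M|\hat v|$, where $M\ge1$. Let $w$ be a nonnegative list, possibly empty, such that $(v,w)$ has sum $1/a$. There are smooth kernels $h_n$ and $k_n=g_n*h_n$, all in one $\mathcal K_L$, that converge in histogram to $[v,w]_a$ and $[v',w]_a$, respectively, with filters satisfying $\limsup\|g_n\|_R\le M$.*

*Proof.* **Periodic patterns:** On $\mathbb T=\mathbb R/\mathbb Z$, let $f,f'$ be the Fejér means of degree $J$ of the step functions $v_{\lfloor mt\rfloor}$ and $v'_{\lfloor mt\rfloor}$. Fejér means preserve nonnegativity and upper bounds, and converge in $L^1$. The $j$-th coefficients of $f,f'$ are the same multiple of $\hat v(j),\hat v'(j)$. Thus $\hat f'(j)=\mu_j\hat f(j)$, with $\mu_0=1$, $\mu_{-j}=\bar\mu_j$, and $|\mu_j|\le M$.

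**Separating the directions:** The map

$$\Pi(t_1,\dots,t_J)=t_1+\sum_{q=2}^J\lfloor qt_q\rfloor/q$$

from $\mathbb T^J$ to $\mathbb T$ preserves uniform measure. In $e^{2\pi ij\Pi}$, the factor that depends on $t_q$, $q\ge2$, equals $1$ if $q$ divides $j$, and has mean zero otherwise. So every frequency $\ell\in\mathbb Z^J$ of $f\circ\Pi$ satisfies

$$|\ell_1|\le J,\qquad \ell_q=0\iff q\mid\ell_1\quad(2\le q\le J).$$

The coefficient of $f'\circ\Pi$ at $\ell$ is $\mu_{\ell_1}$ times that of $f\circ\Pi$. If two nonzero frequencies $\ell,\ell'$ are parallel, they have the same zero coordinates. Then $|\ell_1|,|\ell_1'|\in\{1,\dots,J\}$ have the same divisors, which forces $\ell'=\pm\ell$.

Let $V,V'$ be Fejér means of $f\circ\Pi,f'\circ\Pi$ of a common high degree. Choose a $J\times2$ matrix $P$ with algebraically independent entries, and set $W(z)=V(Pz)$ and $W'(z)=V'(Pz)$. The map $P^\top$ is injective on $\mathbb Z^J$. It also keeps nonparallel integer vectors nonparallel, because $\det(P^\top\ell,P^\top\ell')$ is a nonzero integer polynomial in the entries of $P$. Apply Lemma 3 to one frequency from each pair $\pm2\pi P^\top\ell$. We obtain $g\in C_c^\infty$ of mass $1$ with $g*W=W'$ and $\|g\|_R\le M+\eta$.

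**Localization:** Choose smooth, nonnegative, uniformly bounded functions $A,A_0$ with disjoint supports in a fixed disc $B_r$. Let $A$ approximate in $L^1$ the indicator of a square of area $ma$. Let $A_0$ approximate a function that takes each value of $w$ on area $a$. Put

$$h=c\,\big(A\,W(\cdot/\varepsilon)+A_0\big),$$

where $c$ gives unit mass. Since $A$ and $A_0$ are Lipschitz, we have uniformly

$$g_\varepsilon*h=c\,\big(A\,W'(\cdot/\varepsilon)+A_0\big)+O(\varepsilon).$$

For small $\varepsilon$ this function is supported in $B_{r+1}$. If $U$ is the uniform density on $B_{2r+1}$, then $U*h$ is a positive constant on $B_{r+1}$. Hence $k=((1-\eta)g_\varepsilon+\eta U)*h$ is a smooth kernel for small $\varepsilon$, and its filter has norm at most $M+\eta$.

**Histograms:** For $H$ continuous and compactly supported on $\mathbb R^2\times\mathbb T^J$, we have $\int H(z,Pz/\varepsilon)\,dz\to\iint H$. This follows from the Riemann–Lebesgue lemma and trigonometric approximation. Now let $\varepsilon\to0$ first, and then let $\eta$ and the $L^1$ approximation errors tend to zero. We get $c\to1$, and a diagonal sequence has the stated histogram limits. Its supports and values stay bounded. ∎

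## 4 Scale Normalization Analysis

We can now answer the question of Sec. 1.

**Proposition 1.** *For a symmetric normalization $N$, the following are equivalent.*

*(a) $N$ recovers every kernel from some image.*

*(b) $N(h)=\Phi(|h|_2)$, where $\Phi$ is strictly increasing and $\Phi(r)/r$ is nonincreasing on $(0,\infty)$.*

*Proof that (a) implies (b).* Combining Eq. (2) with Lemma 4 gives, for lists $v,v'$ with equal sums and $M\ge1$,

$$|\hat v'|\le M|\hat v|\quad\Longrightarrow\quad N([v',w]_a)\le M\,N([v,w]_a).\tag{3}$$

**Only the Frobenius norm matters:** Two real triples with the same sum and the same sum of squares have the same Fourier moduli. By Eq. (3) with $M=1$, we may replace any three entries of a list by another such nonnegative triple without changing $N$.

Fix a list. Consider all nonnegative lists with the same length, sum, sum of squares, and value of $N$. This set is compact, so it contains a list $v$ that maximizes $\sum v_j^3$.

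Any three entries of $v$ can be written as $b+\rho\cos(\alpha+2\pi j/3)$, $j=0,1,2$, with $\rho\ge0$. Changing $\alpha$ preserves their sum and sum of squares, while their cubes sum to a constant plus $\frac34\rho^3\cos3\alpha$. The choice $\alpha=0$ gives $(b+\rho,\,b-\rho/2,\,b-\rho/2)$. This triple is nonnegative, since the smallest entry is at most $b-\rho/2$ for every $\alpha$. By maximality, the two smallest entries of every triple in $v$ coincide.

Thus all entries of $v$ except a largest one are equal. Up to order, such a list is determined by its length, sum, and sum of squares. These three quantities therefore determine $N$.

Two step kernels with rational $a$ can be written with the same $a$ and the same length, by repeating entries and appending zeros. So $N=\Phi(|\cdot|_2)$ on all such kernels. Along the segment from $(1/a,0,\dots,0)\in\mathbb R^m$ to the constant list, the $L^2$ norm decreases strictly from $a^{-1/2}$ to $(ma)^{-1/2}$. Hence $\Phi$ is defined and continuous on $(0,\infty)$. Averaging over small dyadic squares extends the identity to every kernel.

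**Growth of $\Phi$:** Let $v'=(1/a,0,\dots,0)\in\mathbb R^m$, let $\mathbf u$ be the constant list with the same sum, and put $v=v'/M+(1-1/M)\mathbf u$. Then $|\hat v|\le|\hat v'|\le M|\hat v|$. Apply Eq. (3) in both directions and let $m\to\infty$. With $r=a^{-1/2}$, we obtain

$$\Phi(r/M)\le\Phi(r)\le M\Phi(r/M).$$

**Strictness:** Suppose that $\Phi$ is constant on $[r_1,r_2]$ with $r_1<r_2$. Take a kernel $h$ with $|h|_2=r_2$ and a narrow kernel $g$, so that $k=g*h$ has $r_1<|k|_2<r_2$. If $N$ recovers $k$ from $x$, Lemma 2 gives $\inf E_n\ge\lambda_n(N(k)\mathrm{TV}(x)-o(1))$. For large $L$, the pairs $(h,g_{\varepsilon_n}*x)$ then form a minimizing sequence. Since $h$ is not a shift of $k$, this is a contradiction. ∎

*Proof that (b) implies (a).* **The image:** Given $k$, define

$$e_k(\theta)=\int_{\mathbb R}|\hat k(\rho\theta)|^2|\rho|\,d\rho .$$

This function is even and positive, with $\int e_k\,d\theta=8\pi^2|k|_2^2$. Minkowski's theorem [16] states that a finite measure on the circle with zero barycenter, not carried by two antipodal points, is the image of arc length under the normal map of a convex body. Let $\Omega$ be such a body for $e_k\,d\theta$. Its boundary is $C^1$, because a corner would give an arc of normals of measure zero. We take $x=1_\Omega$ and write $\nu$ for the inner normal.

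**Compactness:** Consider a minimizing sequence. Comparison with $(k,x)$ shows that

$$\limsup N(h_n)\mathrm{TV}(u_n)\le N(k)\mathrm{TV}(x),\tag{4}$$

and that the residual $k_{\varepsilon_n}*x-(h_n)_{\varepsilon_n}*u_n$ is $o(\varepsilon_n^{1/2})$ in $L^2$. Since $|h_n|_2\ge|B_L|^{-1/2}$, the values $\mathrm{TV}(u_n)$ are bounded. Every subsequence thus has a further subsequence along which $h_n\rightharpoonup h$ in $L^2$, $|h_n|_2\to r\ge|h|_2$, and $|Du_n|$ converges weakly-* to a finite measure $\mu$. It suffices to show that $r=|h|_2$ and that $h$ is a shift of $k$.

**A bound at each edge point:** Let $\Delta$ be the density, with respect to arc length on $\partial\Omega$, of the absolutely continuous part of $\mu$. At almost every $z_0\in\partial\Omega$, it is the finite limit of $\mu(B)/\mathrm{length}(B\cap\partial\Omega)$ over small discs $B$ centered at $z_0$. Fix such a point and put $\theta=\nu(z_0)$. We claim that, for all complex $\psi\in C_c^\infty(\mathbb R)$,

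$$\Big|\int\psi\,R_\theta k\Big|\le\Delta(z_0)\sup_t\Big|\int\psi(t+\cdot)\,R_\theta h\Big| .\tag{5}$$

Near $z_0$, write $\partial\Omega=\{f=0\}$ with $f\in C^1$ and $\nabla f(z_0)=\theta$. Take $\chi\in C_c^\infty(B)$ with $0\le\chi\le1$, and let $T_n=\chi\,\psi(f/\varepsilon_n)$. Then $|\nabla T_n|_2=O(\varepsilon_n^{-1/2})$, so the pairing of $\partial_\theta T_n$ with the residual tends to zero. Integrate by parts and move both convolutions onto $T_n$. Uniformly in $z$ and in $|\zeta|\le L$,

$$T_n(z+\varepsilon_n\zeta)=\chi(z)\,\psi\big(f(z)/\varepsilon_n+\nabla f(z)\cdot\zeta\big)+o(1).$$

The functions $\zeta\mapsto\psi(t+\nabla f(z)\cdot\zeta)$ form a relatively compact subset of $L^2(B_L)$, so $h_n\rightharpoonup h$ holds uniformly on them. In the limit,

$$\Big|\int_{\partial\Omega}\chi\,(\theta\cdot\nu)\int\psi(\nabla f\cdot\zeta)k(\zeta)\,d\zeta\Big|\le\mu(B)\sup_{t\in\mathbb R,\,z\in B}\Big|\int\psi(t+\nabla f(z)\cdot\zeta)h(\zeta)\,d\zeta\Big| .$$

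Let $\chi\uparrow1_B$, divide by the length of $B\cap\partial\Omega$, and shrink $B$. This proves Eq. (5).

**Averaging over the edge:** In Eq. (5), let $\psi$ be $e^{-i\rho t}$ times an increasingly wide cutoff. We get $|\hat k(\rho\theta)|\le\Delta(z_0)|\hat h(\rho\theta)|$ for all $\rho$. In particular $\Delta\ge1$. Write $\langle\cdot\rangle$ for the average over $\partial\Omega$ and put $M=\langle\Delta\rangle$. The choice of $\Omega$ and Jensen's inequality give

$$\frac{|h|_2^2}{|k|_2^2}=\Big\langle\frac{e_h(\nu)}{e_k(\nu)}\Big\rangle\ge\langle\Delta^{-2}\rangle\ge M^{-2}.\tag{6}$$

Moreover, $\liminf\mathrm{TV}(u_n)\ge\mu(\mathbb R^2)\ge M\,\mathrm{TV}(x)$. By Eq. (4), Eq. (6), and (b),

$$M\Phi(r)\le\Phi(|k|_2)\le\Phi(M|h|_2)\le M\Phi(|h|_2)\le M\Phi(r).$$

All terms are equal, so $r=|h|_2$ and $|k|_2=M|h|_2$. Equality in Eq. (6) forces $\Delta=M$ almost everywhere and, by continuity, $|\hat k|=M|\hat h|$ everywhere. At the origin this gives $M=1$.

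**The phase:** By the Hahn–Banach and Riesz theorems, Eq. (5) now yields, for almost every $\theta$, a complex measure $\gamma$ of total variation at most $1$ with $R_\theta k=\gamma*R_\theta h$. Its mass is $1$, so it is a probability measure. Since $|\hat\gamma|=1$ near $0$, it is a point mass. Comparing means places it at $\theta\cdot b$, where $b=\int z\,(k-h)\,dz$. Hence $k$ and $h(\cdot-b)$ have the same Fourier transform. ∎

*Remark 2.* The Frobenius norm, $\Phi(r)=r$, has the fastest growth that Proposition 1 permits. Faster growth is defeated by a mixture of the true blur and a uniform blur. This is the form of bias measured for $p>2$ in [1, Fig. 1c].

*Remark 3.* Suppose the prior is instead additive, $\lambda(\mathrm{TV}(u)+N(h))$. The proof of Lemma 2 then replaces Eq. (2) by $N(k)\le N(h)+(\|g\|_R-1)\mathrm{TV}(x)$. If every kernel is recovered from an image whose TV is below a fixed bound, Eq. (3) holds with $M=1$. So $N$ must again be a function of $|h|_2$, which excludes sparsity penalties such as $\int\sqrt h$.

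## 5 Failure Cases

Throughout this section, $N=|\cdot|_p$ with $1<p<\infty$ and $p\ne2$. We examine how severe and how common its failures are. By Proposition 1, the Frobenius norm recovers each kernel below from the indicator of a convex body.

**Worst case.** The normalized $L^2$ error used in [1] can be nearly as large as that of the zero estimate, or larger.

**Proposition 2.** *For each $\eta>0$ there are a smooth kernel $k$ and a number $L_0$ such that, for every image, every $L\ge L_0$, and every minimizing sequence,*

$$\limsup_n\ \sup_b\int h_n(z-b)k(z)\,dz\le\eta|k|_2^2 .$$

*Consequently, $\liminf_n\inf_b|h_n(\cdot-b)-k|_2/|k|_2\ge1-\eta$.*

*Proof.* Let $q$ be prime and $m=q^2+q+1$. Singer's theorem [17] gives a set of $q+1$ residues modulo $m$ in which every nonzero residue occurs exactly once as a difference. Its indicator $v^1$ has $|\hat v^1(j)|=\sqrt q$ for $j\ne0$. The nonnegative list

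$$v^2=(\sqrt q,0,\dots,0)+\frac{q+1-\sqrt q}{m}(1,\dots,1)$$

has the same sum and the same Fourier moduli. Both lists have sum of squares $q+1$. With primes on exponents denoting Hölder conjugates, put $r=\min(p,p')\in(1,2)$. Then

$$\frac{|v^1|_{r'}|v^2|_r}{q+1}\le\frac{\sqrt q+(q+1)m^{1/r-1}}{(q+1)^{1/r}}\le q^{1/2-1/r}+2q^{1/r-1},$$

which is less than $\eta$ for large $q$.

Apply Lemma 4 with $M=1$ and $w$ empty. Take $(v,v')=(v^1,v^2)$ if $p>2$, and $(v,v')=(v^2,v^1)$ if $p<2$. The ratio $|h|_p|k|_{p'}/|k|_2^2$ converges to the one just estimated. We thus obtain smooth kernels $h$ and $k=g*h$ with

$$\|g\|_R\,|h|_p\,|k|_{p'}<\eta|k|_2^2 .$$

Choose $L_0$ with $h,k\in\mathcal K_{L_0}$. Lemma 2 and Hölder's inequality give the first claim, and Cauchy–Schwarz gives the second. ∎

**Typical case.** For $s\in\mathcal S$, let $S$ be the Fourier multiplier with symbol $-is$, and set

$$I_s(k)=\int k^{p-1}\,Sk .$$

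This measures the first-order change of the norm under sliding. It would vanish identically for $p=2$, because $S$ is skew-adjoint. Below, distances refer to the norm $|\cdot|_1+|\cdot|_\infty$.

**Lemma 5.** *Let $k_0$ be a Schwartz probability density with $I_s(k_0)\ne0$ for some $s\in\mathcal S$. There are $\varrho,\eta>0$ such that any kernel within distance $\eta$ of $k_0$ that is bounded away from zero on $B_\varrho$ is recovered from no image.*

*Proof.* **A descent direction:** The quantity

$$\Gamma(\varphi,k)=|k|_p^{-p}\int k^{p-1}(\varphi*k)-\|\varphi\|_R$$

is continuous in $\varphi\in L^1$ and in nonnegative $k\in L^p\setminus\{0\}$. After changing the sign of $s$ if needed, $I_s(k_0)>0$. As $t\downarrow0$, we have $(g^{ts,t}*k_0-k_0)/t\to Sk_0$ in $L^2$. Hence $\Gamma(g^{ts,t},k_0)>0$ for small $t$. By approximation, $\Gamma(\varphi_0,k_0)>0$ for some $\varphi_0$ with $|\varphi_0|\le C1_{B_r}$. Enlarge $r$ so that $\int_{B_r}k\ge\frac12$ for all $k$ near $k_0$.

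**Positivity:** For such a kernel $k$, let $\tilde k=k\,1_{\{|z|>\varrho-r\}}$ and $\beta=2C\,1_{B_{2r}}*\tilde k$. Since $1_{B_{2r}}*k\ge\frac121_{B_r}$, outside $B_\varrho$ we have

$$\beta*k\ge C\,1_{B_r}*\tilde k\ge\varphi_0*k .$$

Taking $\varrho$ large and $\eta$ small makes $|\beta|_1$ uniformly small. Then $\varphi=\varphi_0-\beta$ satisfies $\Gamma(\varphi,k)>0$. The function $\varphi*k$ is bounded, compactly supported, and nonpositive outside $B_\varrho$. Hence $h=(k-t\varphi*k)/(1-t\int\varphi)$ is a kernel for small $t>0$.

**Comparison:** We have $k=g*h$ with $g=(1-t\int\varphi)(\delta+t\varphi+t^2\varphi*\varphi+\cdots)$. Therefore

$$\|g\|_R|h|_p\le\big(1+t\|\varphi\|_R+O(t^2)\big)|k-t\varphi*k|_p=|k|_p\big(1-t\,\Gamma(\varphi,k)+o(t)\big).$$

For small $t$ this violates Eq. (2). ∎

**Proposition 3.** *(a) Let $G$ be the standard Gaussian density on $\mathbb R$. Let $w$ be a continuous positive probability density on $[-d,d]$ with $w(d)\ne w(-d)$, and put*

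$$k_0(z)=(w*G)(z_1)\,G(z_2).$$

*The renormalized restriction of $k_0$ to any sufficiently large centered disc is recovered from no image.*

*(b) Among continuous kernels, those recovered from no image contain an open dense set.*

The blur in (a) models straight camera motion with different initial and final speeds, seen through Gaussian optics.

*Proof.* **Part (a):** By Lemma 5, it suffices to find $s$ with $I_s(k_0)\ne0$. Put $\kappa=w*G$ and $Q(t)=\int\kappa(y)^{p-1}\kappa(y-t)\,dy$. Take $s(\xi)=\xi_1\omega(\xi_2/\xi_1)$ with real $\omega\in C_c^\infty(0,\infty)$. By Parseval, $I_s(k_0)$ is a nonzero constant times

$$\int\omega(t)\int_0^\infty\rho^2\,\mathrm{Im}\,\hat Q(\rho)\,e^{-ct^2\rho^2}\,d\rho\,dt,\qquad c=\frac p{2(p-1)} .$$

If this vanished for all $\omega$, uniqueness of the Laplace transform would give $\mathrm{Im}\,\hat Q=0$. Then $Q$ would be even.

Let $\gamma=w(d)/w(-d)\neq1$. From $\kappa(y)=G(y)\int w(t)e^{-t^2/2}e^{yt}dt$, the ratio $\kappa(y)/\kappa(-y)$ is bounded and tends to $\gamma$ as $y\to+\infty$. For $\alpha>0$, put $Z_\alpha(\tau)=\int\kappa(y)^\alpha e^{\tau y}dy$. As $\tau\to+\infty$, the probability density proportional to $\kappa(-y)^\alpha e^{\tau y}$ escapes to $+\infty$, so $Z_\alpha(\tau)/Z_\alpha(-\tau)\to\gamma^\alpha$. Consequently,

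$$\frac{\int Q(t)e^{\tau t}dt}{\int Q(t)e^{-\tau t}dt}=\frac{Z_{p-1}(\tau)Z_1(-\tau)}{Z_{p-1}(-\tau)Z_1(\tau)}\to\gamma^{p-2}\ne1 .$$

Thus $Q$ is not even.

**Part (b):** A wide smooth cutoff of an example from (a) gives a smooth kernel $k_2$ and an $s$ with $I_s(k_2)\ne0$. Let $k_1$ be a smooth kernel with $I_s(k_1)=0$, and let $0<\alpha<1$. As $|b|\to\infty$,

$$I_s\big((1-\alpha)k_1+\alpha k_2(\cdot-b)\big)\to\alpha^pI_s(k_2)\ne0,$$

because the supports separate and translates of an $L^2$ function tend weakly to zero. Hence smooth kernels with $I_s\ne0$ are dense. For each of them, the continuous kernels covered by Lemma 5 form an open set. That set has the given kernel in its closure, as we see by mixing in a small multiple of a wide bump. The union of these sets is open and dense. ∎

**Limitations.** Our results concern global minimizers in a noiseless, high-resolution limit. They give no rate at a fixed pixel size and say nothing about particular algorithms. The negative results need $L$ large enough to admit the competing kernel. The kernels in Proposition 3 are positive on a disc, and their bias may be small. The positive half of Proposition 1 uses an image adapted to the blur, so it does not assert that $p=2$ succeeds on every scene.

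## 6 Conclusion

We have classified the symmetric normalizations under which noiseless, high-resolution TV blind deconvolution can recover every blur. In this limit, edges of different orientations can be moved independently without raising the total variation. A normalization must not reward the resulting changes of the kernel, and this leaves only functions of the Frobenius norm. The result gives a structural reason for the choice $p=2$ that Jin et al. reached by experiment.

## References

1. Jin, M., Roth, S., Favaro, P.: Normalized blind deconvolution. ECCV (2018)
2. Chan, T.F., Wong, C.K.: Total variation blind deconvolution. IEEE Trans. Image Process. 7 (1998)
3. Levin, A., Weiss, Y., Durand, F., Freeman, W.T.: Understanding and evaluating blind deconvolution algorithms. CVPR (2009)
4. Perrone, D., Favaro, P.: A clearer picture of blind deconvolution. arXiv:1412.0251 (2014)
5. Wipf, D., Zhang, H.: Revisiting Bayesian blind deconvolution. JMLR 15 (2014)
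6. Krishnan, D., Bruna, J., Fergus, R.: Blind deconvolution with non-local sparsity reweighting. arXiv:1311.4029 (2013)
7. Cho, S., Lee, S.: Convergence analysis of MAP based blur kernel estimation. ICCV (2017)
8. Zhang, Y., Lau, Y., Kuo, H.W., Cheung, S., Pasupathy, A., Wright, J.: On the global geometry of sphere-constrained sparse blind deconvolution. CVPR (2017)
9. Dworaczyk, J.T., Español, M.I.: Marginalization-based regularization for separable nonlinear least squares problems with applications to semi-blind deblurring. arXiv:2611.04846 (2026)
10. Cho, T.S., Paris, S., Horn, B.K.P., Freeman, W.T.: Blur kernel estimation using the Radon transform. CVPR (2011)
11. Wigner, E.: On the quantum correction for thermodynamic equilibrium. Phys. Rev. 40 (1932)
12. Littman, W.: The wave operator and $L_p$ norms. J. Math. Mech. 12 (1963)
13. de Leeuw, K.: On $L_p$ multipliers. Ann. of Math. 81 (1965)
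14. Kac, M.: Foundations of kinetic theory. Third Berkeley Symposium on Mathematical Statistics and Probability (1956)
15. Ambrosio, L., Fusco, N., Pallara, D.: Functions of Bounded Variation and Free Discontinuity Problems. Oxford (2000)
16. Schneider, R.: Convex Bodies: The Brunn–Minkowski Theory, 2nd edn., Sec. 8.2. Cambridge (2014)
17. Singer, J.: A theorem in finite projective geometry and some applications to number theory. Trans. Amer. Math. Soc. 43 (1938)
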